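# Budget Curricula Beyond Tightening: Trading Relaxations for Rollouts in Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget curriculum rewards rollouts whose cost is within a training budget, and typically lowers this budget towards its deployment value. We determine how much is lost by never raising it. We study depth-$H$ binary trees in which the cost distribution of a rollout depends only on how long it follows a hidden optimal path, and weakly improves the longer it does. To each such tree and each $r$ we attach a combinatorial width $w_r$. If teacher and student observe only binary rewards and the budget is raised at most $r$ times, the optimal number of rollouts is $2^{w_r}$. For tabular single-rollout REINFORCE it lies between $2^{w_r/2}$ and $4^{w_r}$, even if the teacher knows the path. These bounds hold up to factors polynomial in the depth, the number of budgets and the inverse reward gap, and a fixed sawtooth schedule attains the upper bounds. When every level is detectable at some budget, the worst case is exactly $w_r=\lceil H/(r+2)\rceil$, and a random assignment of budgets to levels gives $\Theta(\sqrt{H/(r+1)})$. For each fixed $r$, we construct deterministic trees with four cost values on which one extra relaxation reduces exponential training time to polynomial. Finally, for exact policy gradient, we give a tree outside this class on which one relaxation is exponentially faster than every fixed bounded cost penalty.

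## 1 Introduction

Reinforcement learning (RL) agents often have to meet a hard limit on cost, such as a cap on the number of tokens that a language model generates. Training directly at this limit may yield almost no reward. Tzannetos, Kamalaruban and Singla [1] therefore begin with a generous budget and tighten it as the agent improves. On a binary tree of depth $H$ whose leaves are sorted by cost, they bound the number of rollouts by $\mathcal O(H^3)$, compared with $2^H$ for direct training.

Sortedness is a real restriction: no exchange of sibling subtrees sorts the leaf costs $0,2,1,3$. It combines two properties. First, a correct decision never makes the cost worse. Second, early decisions matter at loose budgets and late decisions matter at tight ones. Consider a solver whose first decision affects the chance of a very short solution, and whose second affects the chance of a very long one. The first property can hold while the second fails. This leads to our research question: *How far can a budget curriculum be improved by allowing it to relax the budget, and how many relaxations are needed?*

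One might expect tightening to suffice as long as no budget is misleading. We show that it can be exponentially suboptimal even then. Our contributions, for students whose only feedback is the budget and the binary reward, are the following:

1. For the *ordered* trees of Section 2, we characterize the rollout complexity with $r$ relaxations on every instance, up to polynomial factors, when the teacher also sees only rewards. For single-rollout REINFORCE, the exponent is correct up to a constant factor against all teachers (Theorems 1 and 2).
2. We compute the exponent in the worst case and on random instances. If every level is detectable, tightening can need $2^{H/2}$ rollouts, and with a random ordering of budgets it needs $2^{\Theta(\sqrt H)}$. Unrestricted relaxation makes both examples polynomial (Theorem 3).
3. For each fixed $r$, we separate $r$ from $r+1$ relaxations exponentially on deterministic trees, even against teachers that know the solution (Theorem 4). For exact gradients on an unordered tree, we show that fixed penalties cannot replace relaxation (Theorem 5).

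### 1.1 Related Work

**Curricula over Cost Budgets.** The teacher of [1] chooses the smallest budget at which the current success rate is at least $\beta$, much like the level selection of the cross-entropy method [2]. The sorted tree of [1] corresponds to width $w_0=1$ below. Wen et al. [3] report that alternately compressing and expanding the length limit improves reasoning models. Their evidence is empirical. We prove separations and quantify the value of each cycle, in a stylized model.

**Theory of Curricula in RL.** Bu et al. [4] and Rajaraman et al. [5] prove advantages of curricula over direct training, and Huang et al. [6] analyze the implicit curriculum produced by mixed difficulties. The closest characterization is that of Chen et al. [7]. They show that a *reward-leap order*, related to leap complexity [8], determines the optimal gradient-flow time for a fixed family of tasks that may be scheduled freely. Our width has the same min-max form. It additionally accounts for the order of the budgets, which produces the trade-off in $r$, and our bounds count sampled rollouts for arbitrary students as the depth grows. Abbe et al. [9] separate curricula from mixed training in supervised parity learning.

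**Non-monotone Schedules and Lower Bound Techniques.** Hajek and Sasaki [10] showed that monotone cooling need not be optimal in simulated annealing. Our alternating construction is inspired by round hierarchies in communication complexity [11]. Truncating the feedback at a progress index is a standard device in oracle lower bounds [12]. Our counting argument for random instances adapts the classical one for monotone subsequences [13].

## 2 Formal Setup

**Binary-tree environment.** A rollout is a string $\xi\in\{0,1\}^H$. There is a hidden path $z\in\{0,1\}^H$, and $\ell(\xi)$ is the length of the longest common prefix of $\xi$ and $z$. Costs and budgets lie in $\{0,\dots,L\}$, and there is no discounting. A *profile* $F$ consists of distribution functions $F_0,\dots,F_H$ on this set. The cost of $\xi$ is
$$C=\min\{\alpha: U\le F_{\ell(\xi)}(\alpha)\},$$
where $U$ is a fresh uniform variable on $(0,1]$. The reward at budget $\alpha$ is $J=\mathbf 1[C\le\alpha]$. We require $F_H(0)=1$ and $F_\ell(0)=0$ for $\ell<H$. The deployment budget is $0$, so the *deployed value* of a policy is its probability of producing $z$.

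Write $\Delta_h(\alpha)=F_h(\alpha)-F_{h-1}(\alpha)$. Budget $\alpha$ *reveals* level $h$ if $\Delta_h(\alpha)\ne0$. The profile is *ordered* if all $\Delta_h(\alpha)\ge0$, and its *gap* $\mu$ is then the smallest positive increment. In an ordered tree, following $z$ for longer never hurts, at any budget.

**Training process.** In round $t$, the teacher picks a budget $\alpha_t$, the student produces a rollout $\xi_t$, and the reward $J_t$ is drawn. Both parties may know $F$. The student observes budgets and rewards, but not $z$ or the raw costs. A *reward-based* teacher sees only what the student sees. An *omniscient* teacher also knows $z$ and all past costs.

A *relaxation* is a round with $\alpha_{t+1}>\alpha_t$. A teacher *has $r$ relaxations* if it makes at most $r$ on every history, and it is *tightening* if $r=0$. We take $r\le H$ throughout.

**RL agent.** Our main student is tabular REINFORCE [14] with one rollout per update, no baseline and a constant step size $\eta$. Each internal node $y$ has a logit $\theta_y$, initially $0$, and $\pi(1\mid y)=1/(1+e^{-\theta_y})$. If the rollout takes action $a$ at $y$, then
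$$\theta_y\leftarrow\theta_y+\eta J\,(a-\pi(1\mid y)).$$

For the analysis, let $\theta_h$ be the logit of the correct action $z_h$ after the prefix $z_1\cdots z_{h-1}$. Put $p_h=1/(1+e^{-\theta_h})$, $q_h=1-p_h$ and $P_h=p_1\cdots p_h$, with $P_0=1$. The deployed value is $P_H$. The expected reward and its gradient are
$$V(\alpha)=F_0(\alpha)+\sum_{j=1}^H\Delta_j(\alpha)P_j,\qquad g_h(\alpha)=\frac{\partial V(\alpha)}{\partial\theta_h}=q_h\sum_{j\ge h}\Delta_j(\alpha)P_j.\tag{1}$$
The expected REINFORCE increment of $\theta_h$ is $\eta g_h(\alpha_t)$. *Exact policy gradient* applies this expected increment.

## 3 Our Curriculum Strategy

Section 3.1 introduces the schedule and the width. Section 3.2 relates them to the rollout complexity.

### 3.1 Curriculum Strategy

**Sawtooth schedule.** The sawtooth with $r$ relaxations makes $r+1$ sweeps through the budgets $L,L-1,\dots,0$. In each sweep it holds each budget for $H$ *slots* of $\tau$ rounds. It uses no feedback.

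**Width.** A *chain* is a sequence of levels $0=h_0<h_1<\dots<h_n=H$ with budgets $b_1,\dots,b_n$ such that $b_i$ reveals $h_i$. Its width is $\max_i(h_i-h_{i-1})$. An *ascent* is an index with $b_{i+1}>b_i$. We define
$$w_r(F)=\text{the least width of a chain with at most $r$ ascents}.$$
Budget $0$ reveals level $H$, so $1\le w_r\le H$.

### 3.2 Theoretical Analysis

**Theorem 1 (Lower bounds).** *Let $F$ be any profile, let $w=w_r(F)$, and let $z$ be uniformly random. Suppose the teacher has $r$ relaxations. Let $\rho_T$ be the probability that one of the first $T$ rollouts equals $z$.*

*(a) For a reward-based teacher and any student, $\rho_T\le T2^{-w}$.*

*(b) For an omniscient teacher and any student, $\rho_T\le (T+1)^{(L+1)(r+1)}\,T2^{-w}$.*

*(c) For an omniscient teacher and REINFORCE with any step size, $\rho_T\le HT^2 2^{-w}$.*

*(d) If $F$ is ordered, then for an omniscient teacher and exact policy gradient, $P_H\le e2^{-w}$ throughout the first $2^w/(eH\eta)$ steps.*

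The bounds in (a)–(c) also apply to the expected deployed value after $T-1$ rounds, since one can sample the output policy in an extra round at budget $0$.

*Proof sketch.* We follow the schedule and greedily extend a partial chain whose steps are shorter than $w$. By the definition of $w$, this chain stays at least $w$ levels from the bottom. The rewards say nothing about the path beyond its end until a rollout guesses the next $w$ decisions. Appendix B gives the proof. ∎

Some loss in (b) is unavoidable. If $L\ge H$, an omniscient tightening teacher can spell out $z$ to a cooperating student by holding successive budgets for one or two rounds.

**Theorem 2 (Upper bounds).** *Let $F$ be ordered with gap $\mu$, let $w=w_r(F)$, and let $\epsilon,\delta\in(0,1/2]$. For every $z$, the sawtooth with $r$ relaxations and a suitable $\tau$ achieves each of the following with probability at least $1-\delta$.*

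*(a) A student that knows $F$ identifies $z$ in $2^{w}\operatorname{poly}(H,L,1/\mu,\log(1/\delta))$ rollouts.*

*(b) REINFORCE with a suitable $\eta$ ends with $P_H\ge1-\epsilon$ after $4^{w}\operatorname{poly}(H,L,1/\mu,1/\epsilon,\log(1/\delta))$ rollouts.*

*The parameters $\tau$ and $\eta$ depend only on $H,L,r,w,\mu,\epsilon,\delta$.*

*Proof sketch.* The sawtooth contains the budgets of an optimal chain in the right order. Once the levels up to $h_{i-1}$ are learned, level $h_i$ is reached with probability $\Omega(2^{-w})$, and budget $b_i$ rewards reaching it. By (1), the other slots never push a logit backwards in expectation. Appendix C gives the proof. ∎

On every ordered tree, the optimal complexity for reward-based teachers is therefore $2^{w_r}$ up to polynomial factors. For REINFORCE, the sawtooth is polynomially competitive with the best omniscient teacher that has the same number of relaxations.

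## 4 Analytical Evaluation

We now evaluate the width on explicit families of trees.

### 4.1 Environments

**Sorted.** The budgets used in the proof of [1, Theorem 1] give rewards of the form $\mathbf 1[\ell\ge h]$. These are the rewards of the profile $C=H-\ell$. Budget $H-h$ reveals level $h$, so $w_0=1$.

**Rising and Shuffled.** Let $\sigma$ be a permutation of $\{1,\dots,H-1\}$ and let $L=H$. For $\ell<H$ and $1\le\alpha<H$, set
$$F_\ell(\alpha)=\frac{\alpha-1+\mathbf 1[\sigma^{-1}(\alpha)\le\ell]}{H}.$$
This profile is ordered with gap $1/H$, and level $h<H$ is revealed only by budget $\sigma(h)$. *Rising* takes $\sigma$ to be the identity, and *Shuffled* takes it uniformly at random.

**Alternating.** Let $L=3$, $H=2(r+1)m$ and $d=\lceil\log_2(4H)\rceil$. Divide the levels into $2(r+1)$ consecutive blocks of length $m$. For $\ell<H$, set
$$F_\ell(1)=2^{-d}\,\#\{h\le\ell\text{ in odd blocks}\},\qquad F_\ell(2)=\tfrac12+2^{-d}\,\#\{h\le\ell\text{ in even blocks}\}.$$
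The *deterministic version* has depth $2H+d$. The first $H$ actions determine $\ell$, and the next $H$ actions have no effect. The last $d$ actions encode a number $u\in\{1,\dots,2^d\}$, and the cost is computed with $U=u2^{-d}$. As in [1], every leaf now has a fixed cost. The deployed value is the probability of a zero-cost leaf, which is still $P_H$.

**Conflicting.** Let $L=3$, $H=2m+2$, $s=1/(8m)$ and $(F_0(1),F_0(2))=(0,5/8)$. The increments below define a valid profile that is not ordered.

| Levels $h$ | $1,\dots,m$ | $m+1$ | $m+2,\dots,2m+1$ | $H$ |
|---|---|---|---|---|
| $\Delta_h(1)$ | $s$ | $1/4$ | $-s$ | $3/4$ |
| $\Delta_h(2)$ | $-s$ | $1/4$ | $s$ | $1/8$ |

### 4.2 Methods Evaluated

**Target and tightening teachers.** *Target* always plays budget $0$. The rule of [1, Eq. (2)] plays the smallest $\alpha$ with $V(\alpha)\ge\beta$. Under exact policy gradient on an ordered tree, (1) shows that no $V(\alpha)$ ever decreases. The rule is then tightening for every $\beta$, so Theorem 1(d) applies to it with $r=0$.

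**Soft teachers.** A soft teacher uses the reward $\sum_\alpha\lambda_t(\alpha)\mathbf 1[C\le\alpha]$, with nonnegative weights summing to at most $1$. Constant weights represent every nonincreasing reward $f(C)\in[0,1]$, as well as the expected reward under i.i.d. budgets.

For $L=3$, call the teacher *softly tightening* if, for some $t_0\in[0,\infty]$, it has $\lambda_t(1)\le\lambda_t(2)$ for $t\le t_0$ and $\lambda_t(1)\ge\lambda_t(2)$ afterwards. This includes all constant weights and all tightening teachers.

### 4.3 Results

**Theorem 3 (Worst-case and typical widths).**

*(a) If every level is revealed by some budget, then $w_r\le\lceil H/(r+2)\rceil$. Rising attains equality for all $r$.*

*(b) For any $r=r(H)\le H-1$, Shuffled satisfies, with probability $1-o(1)$,*
$$\tfrac14\sqrt{H/(r+1)}\le w_r\le6\sqrt{H/(r+1)}.$$

Together with Theorems 1 and 2, this gives the following optimal rollout counts for reward-based teachers, up to factors $\operatorname{poly}(H)$.

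| Environment | Target | Best tightening | Best with $r$ relaxations |
|---|---|---|---|
| Sorted | $2^H$ | $\operatorname{poly}(H)$ | $\operatorname{poly}(H)$ |
| Shuffled | $2^H$ | $2^{\Theta(\sqrt H)}$ | $2^{\Theta(\sqrt{H/(r+1)})}$ |
| Rising | $2^H$ | $2^{H/2}$ | $2^{H/(r+2)}$ |

Thus, when every level is revealed and no budget misleads, the speedup that tightening guarantees is exactly a square root. The next result shows that the phenomenon needs neither random costs nor many budgets.

**Theorem 4 (Each relaxation matters).** *Fix $r\ge0$ and $\epsilon\in(0,1/2]$, and consider the deterministic Alternating trees, whose depth is $\Theta(m)$.*

*(a) For every $z$, REINFORCE under a sawtooth with $r+1$ relaxations reaches deployed value $1-\epsilon$ in $\operatorname{poly}(m)$ rollouts, with probability $1-o(1)$.*

*(b) For uniform $z$, any student and any omniscient teacher with $r$ relaxations sample a zero-cost leaf within $T$ rollouts with probability at most $(T+1)^{4r+5}2^{-m}$.*

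On ordered trees, different budgets never push in opposite directions, so averaging them is an alternative to cycling through them. In general it is not.

**Theorem 5 (Penalties do not replace relaxation).** *Consider exact policy gradient on Conflicting, and let $\epsilon\in(0,1/2]$.*

*(a) With $\eta=1$, playing budget $1$ and then budget $2$ reaches $P_H\ge1-\epsilon$ in $\operatorname{poly}(m,1/\epsilon)$ steps.*

*(b) For every $\eta>0$ and every softly tightening teacher, $P_H\le e2^{-m}$ throughout the first $2^m/(2em\eta)$ steps.*

## 5 Concluding Discussions

We characterized what budget curricula can achieve on ordered trees with a given number of relaxations. The exponential benefit of tightening on the sorted tree depends on the budgets being informative in decreasing order. For other orders, a sawtooth that ignores the student can be exponentially faster than every tightening teacher.

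The results have several limitations. First, they concern a single task, and the policy gradient results use tabular policies. We make no claim about language models. Second, the REINFORCE exponent is determined only up to a constant factor, and we have not optimized the polynomials. Third, Theorem 1(c) does not cover batches or baselines, and Theorem 5 assumes exact gradients. Finally, the implementation in [1] estimates its budget from a small buffer. It may relax many times through sampling noise, so our bounds for tightening teachers do not apply to it. Whether these accidental relaxations help in practice is an open question.

## A Table of Contents

Appendices B–F prove Theorems 1–5, in that order. We use two standard facts.

- If $|\theta|\le x$, then $e^{-x}/2\le 1/(1+e^{-\theta})\le e^{x}/2$. Each inequality needs only the corresponding one-sided bound on $\theta$.
- The maximal Azuma–Hoeffding inequality [15]: if a martingale $M$ starts at $0$ and each increment lies in an interval of length $\eta$ determined by the past, then
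$$\mathbb P\Big[\max_{t\le T}|M_t|\ge x\Big]\le2\exp\big(-2x^2/(\eta^2T)\big).\tag{2}$$

## B Proof of Theorem 1

**The frontier.** Set $k_0=0$. Once $\alpha_t$ is chosen, start from $k=k_{t-1}$. As long as $\alpha_t$ reveals a level $h$ with $k<h<k+w$, replace $k$ by the smallest such $h$. Call the final value $k_t$. The sequence $k_t$ is nondecreasing and depends only on $\alpha_1,\dots,\alpha_t$.

The successive values of $k$ form a partial chain with steps of length at most $w-1$. Its budgets form a subsequence of the schedule, possibly with repetitions. Each ascent of this subsequence requires a separate relaxation, so there are at most $r$ ascents.

Suppose that $k$ exceeds $H-w$ for the first time. Its previous value was at most $H-w$, so $k<H$. Appending level $H$ with budget $0$ creates no ascent and gives a chain of width at most $w-1$, a contradiction. Together with the stopping rule, this gives
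$$k_t+w\le H,\qquad F_\ell(\alpha_t)=F_{k_t}(\alpha_t)\quad\text{for }k_t\le\ell<k_t+w.\tag{3}$$

**The truncated process.** Call round $t$ a *jump* if $\ell(\xi_t)\ge k_t+w$. By (3), a rollout equal to $z$ is a jump. Run the same teacher and student, with the same randomness, but with rewards
$$J'_t=\mathbf 1\big[U_t\le F_{\min\{\ell(\xi_t),k_t\}}(\alpha_t)\big].$$
By (3), the two processes agree up to and including the rollout of the first jump. Writing $\mathbb P'$ for the law of the truncated process, we obtain
$$\rho_T\le\sum_{t\le T}\mathbb P'[\text{round $t$ is a jump}].\tag{4}$$

**Part (a).** Fix the variables $U_t$ and the coins of teacher and student. Computing $J'_t$ requires only the first $k_t$ bits of $z$. The truncated process is therefore a procedure that reads $z$ from left to right, and that determines $\alpha_t$, $k_t$ and $\xi_t$ after reading $k_{t-1}\le k_t$ bits. Given the bits read, the remaining bits are uniform. A jump requires $\xi_t$ to match the unread bits $k_t+1,\dots,k_t+w$, which has probability $2^{-w}$. Now apply (4).

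**Part (b).** A schedule of length $T$ with at most $r$ relaxations consists of $r+1$ possibly empty nonincreasing runs. Each run is determined by how often it uses each budget. Hence there are at most $(T+1)^{(L+1)(r+1)}$ such schedules.

Fix $z$, the variables $U_t$ and all coins. The student's rollouts under the omniscient teacher equal its rollouts under the fixed schedule that this teacher ends up playing. Every fixed schedule is a reward-based teacher, so (a) and a union bound give the claim.

**Part (c).** Fix $z$ and $h\le H-w$, and let $y$ be the node $z_1\cdots z_h$. Define a Markov chain $\theta^{(0)},\theta^{(1)},\dots$ on the logits of the subtree rooted at $y$. It starts at zero. In each step it samples a path from $y$ and applies the REINFORCE update with reward $1$.

Let $Q_n$ be the probability that the policy $\theta^{(n)}$ begins with $z_{h+1}\cdots z_{h+w}$. The law of the chain is invariant under exchanging the two child subtrees of any node. All $2^w$ prefixes therefore have the same expected probability, and $\mathbb E Q_n=2^{-w}$.

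Consider a round of the truncated process with $k_t\le h$. A rollout that reaches $y$ receives the reward $\mathbf 1[U_t\le F_{k_t}(\alpha_t)]$, whatever its continuation. We may thus draw its first $h$ actions and its reward before drawing the continuation. The subtree changes only if the rollout reaches $y$ and is rewarded, and it then makes exactly one step of the chain.

Consequently we can couple the two so that, whenever $k_t\le h$, the subtree at the start of round $t$ is in state $\theta^{(n)}$ for some $n<t$. The teacher influences only the index $n$. It follows that
$$\mathbb P'[\text{round $t$ is a jump and }k_t=h]\le\mathbb E\max_{n<T}Q_n\le T2^{-w}.$$
Sum over $t\le T$ and the at most $H$ values of $h$, and apply (4).

**Part (d).** We show by induction that after $t\le2^w/(eH\eta)$ steps,
$$\theta_h\le t\eta e2^{-w}\le1/H\qquad\text{for all }h>k_t.$$
If this holds after step $t-1$, then at the start of step $t$ we have $P_{k_t+w}\le(e^{1/H}/2)^w\le e2^{-w}$. For $h>k_t$, (3) shows that only indices $j\ge k_t+w$ contribute to $g_h$ in (1). The increments are nonnegative and sum to at most $1$, so $g_h\le P_{k_t+w}\le e2^{-w}$. This completes the induction. The same product bound gives $P_H\le e2^{-w}$ throughout. ∎

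## C Proof of Theorem 2

Take a chain $(h_i,b_i)_{i\le n}$ of width $w$ with at most $r$ ascents. Cut it at its ascents and place the $j$-th piece in the $j$-th sweep. Each budget has $H\ge n$ slots per sweep. We can therefore assign distinct slots to $i=1,\dots,n$, in chronological order, so that slot $i$ has budget $b_i$. The schedule has $S=(r+1)(L+1)H$ slots and $T=S\tau$ rounds.

**Part (a).** Let $N=\lceil2\mu^{-2}\ln(2H2^w/\delta)\rceil$ and $\tau=2^wN$. Suppose the first $h_{i-1}$ bits of $z$ are known at the start of slot $i$. For each of the at most $2^w$ extensions to length $h_i$, fix a completion and play it $N$ times. Keep the extension with the largest average reward.

The correct extension has mean at least $F_{h_i}(b_i)$. Every other extension has mean at most $F_{h_i-1}(b_i)\le F_{h_i}(b_i)-\mu$. By (2), an average deviates from its mean by $\mu/2$ or more with probability at most $\delta/(H2^w)$. A union bound over extensions and slots completes the proof.

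**Part (b).** Set
$$\Lambda=\ln\frac{eH}{\epsilon},\qquad B=\frac{4e^2\Lambda e^{\Lambda}2^w}{\mu},\qquad\tau=\Big\lceil SB^2H^2\ln\frac{2H}{\delta}\Big\rceil,\qquad\eta=\frac B\tau.$$
Then $T$ has the stated size, and $\eta^2T\le1/(H^2\ln(2H/\delta))$.

Write $\theta_h=A_h+M_h$, where $A_h$ is the running sum of the conditional means $\eta g_h(\alpha_t)$ and $M_h$ is a martingale. By (1), $A_h$ is nondecreasing from $0$. Each increment of $\theta_h$ lies in $[-\eta p_h,\eta q_h]$, an interval of length $\eta$. Hence (2) gives
$$\mathbb P\Big[\max_{t\le T}|M_h|\ge1/H\Big]\le\delta/H.\tag{5}$$

Assume that none of these $H$ events occurs. Then $p_h\ge e^{-1/H}/2$ at all times. Moreover, once $A_h\ge\Lambda$, we have $\theta_h\ge\ln(H/\epsilon)$, and hence $q_h\le\epsilon/H$, for the rest of training.

We show by induction that after slot $i$, $A_h\ge\Lambda$ for all $h\le h_i$. Throughout slot $i$, the induction hypothesis gives $P_{h_{i-1}}\ge1-\epsilon\ge1/2$. Therefore $P_{h_i}\ge2^{-w}/(2e)$. Let $h_{i-1}<h\le h_i$. While $A_h<\Lambda$, we have $\theta_h<\Lambda+1$ and $q_h\ge e^{-\Lambda-1}/2$, so (1) gives
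$$g_h(b_i)\ge q_h\,\mu\,P_{h_i}\ge\frac{\mu2^{-w}e^{-\Lambda}}{4e^2}=\frac\Lambda B.$$
Since $\eta\tau=B$, the sum $A_h$ reaches $\Lambda$ by the end of the slot. After slot $n$, every $q_h$ stays at most $\epsilon/H$, and so $P_H\ge1-\epsilon$. ∎

## D Proof of Theorem 3

**Part (a).** Take the positive multiples of $\lceil H/(r+2)\rceil$ below $H$, each with a revealing budget, followed by level $H$ with budget $0$. There are at most $r+1$ such multiples, so the chain has at most $r$ ascents.

In Rising, a chain with $j$ positive levels below $H$ has at least $j-1$ ascents. Thus $j\le r+1$, and one of its at most $r+2$ steps has length at least $\lceil H/(r+2)\rceil$.

**Part (b), lower bound.** Put $x=\sqrt{H/(r+1)}\ge1$. The claim is trivial if $x<4$. Otherwise let $v=\lfloor x/4\rfloor$ and $n=\lceil H/(2v)\rceil\ge2\sqrt H$. A chain of width at most $v$ has at least $H/v-1\ge n$ positive levels below $H$. There are at most $v^n$ choices for the first $n$ of them.

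The budgets of $n$ fixed levels appear in uniformly random order. An ordering with at most $r$ ascents is determined by assigning each value to one of $r+1$ decreasing runs, so there are at most $(r+1)^n$ such orderings. Hence
$$\mathbb P[w_r\le v]\le\frac{v^n(r+1)^n}{n!}\le\Big(\frac{2ev^2(r+1)}{H}\Big)^n\le(e/8)^n=o(1).$$

**Part (b), upper bound.** Let $v=\lceil2x\rceil\le3x$. Realize $\sigma$ as the ranks of independent uniform variables $X_1,\dots,X_{H-1}$ on $(0,1)$. Divide these levels into $n=\lfloor(H-1)/v\rfloor$ consecutive windows of length $v$ and a remainder.

Set $Y_0=1$. In window $i$, select the level $h$ that minimizes $(Y_{i-1}-X_h)\bmod1$. Call this minimum $D_i$, and put $Y_i=X_h$. Appending level $H$ with budget $0$ gives a chain of width at most $2v\le6x$.

Given the earlier windows, $D_i$ is the minimum of $v$ independent uniform variables. So the $D_i$ are independent, with mean at most $1/v$ and variance at most $1/v^2$. Since $Y_i=Y_{i-1}-D_i+\mathbf 1[Y_i>Y_{i-1}]$, the number of ascents equals $Y_n-1+\sum_iD_i$, which is at most $\sum_iD_i$.

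This sum has mean at most $H/v^2\le(r+1)/4$ and variance at most $(r+1)/(4v)$. By Chebyshev's inequality, it reaches $r+1$ with probability at most $1/(v(r+1))\le1/(2\sqrt H)$. ∎

## E Proof of Theorem 4

**Widths.** The Alternating profile is ordered with gap $2^{-d}\ge1/(8H)$. A level below $H$ is revealed only by budget $1$ in an odd block, and only by budget $2$ in an even block. The chain through all levels, ending with budget $0$, has at most $r+1$ ascents, so $w_{r+1}=1$. A chain of width less than $m$ contains a level below $H$ from every block, and therefore has at least $r+1$ ascents. Hence $w_r\ge m$.

**Part (a).** Use the parameters of Appendix C with $r+1$ relaxations, $w=1$ and $\delta=4^{-H}$. Then $T=\operatorname{poly}(m)$.

First consider an idealized run in which the last $d$ actions are always uniform. All values of $F$ are multiples of $2^{-d}$, so the rewards have the same law as with random costs. Thus Appendix C applies to $\theta_1,\dots,\theta_H$.

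At a node of depth between $H$ and $2H-1$, the value of $\ell$ is already determined. The logit of this node is therefore a martingale, and it satisfies (5). There are fewer than $4^H$ nodes of depth less than $2H$. With probability at least $1-1/H$, the run ends with $P_H\ge1-\epsilon$ and all these middle logits stay in $[-1/H,1/H]$.

While they stay in this interval, each middle action has probability at most $2/3$. A rollout then reaches any given node of depth $2H$ with probability at most $(2/3)^H$. The probability that some such node is visited twice during this period is at most $T^2(2/3)^H=o(1)$.

Until a repeated visit occurs, the last $d$ actions of the actual run are taken at nodes that have never been updated, so they are uniform. The actual and idealized runs can be coupled to agree up to that time, which proves the claim.

**Part (b).** In the deterministic version, $U_t$ is a function of the rollout. The truncated reward $J'_t$ is still determined by the budget, the rollout and the first $k_t$ bits of $z$. A rollout ending at a zero-cost leaf has $\ell=H$ and is a jump. The proofs of Theorem 1(a) and (b) therefore apply unchanged. With $L=3$ and $w_r\ge m$, they give the bound $(T+1)^{4(r+1)}T2^{-m}$. ∎

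## F Proof of Theorem 5

Let $I_1=\{1,\dots,m\}$ and $I_2=\{m+2,\dots,2m+1\}$.

**Part (a).** We use the following observation. Suppose $\theta_h$ starts at $-\Lambda$ or above and increases by at least $sp_hq_h/2$ in each step. Since $p_hq_h\ge e^{-\Lambda}/4$ on $[-\Lambda,\Lambda]$, it reaches $\Lambda$ within $N(\Lambda)=\lceil16\Lambda e^{\Lambda}/s\rceil$ steps.

Let $\Lambda_1=\ln(H/\epsilon)$, and play budget $1$ for $T_1=HN(\Lambda_1)$ steps. The negative terms in (1) have total size $s\sum_{j\in I_2}P_j\le P_{m+1}/8$. For $h\le m+1$ this gives
$$g_h(1)\ge q_h\Big(s\sum_{h\le j\le m}P_j+\frac{P_{m+1}}8\Big)\ge sP_{h-1}p_hq_h.$$
In particular, these logits never decrease. Once all earlier logits are at least $\Lambda_1$, we have $P_{h-1}\ge1-\epsilon\ge1/2$. Applying the observation level by level shows that $\theta_1,\dots,\theta_{m+1}\ge\Lambda_1$ at the end of the phase.

For $h>m+1$, we have $g_h(1)\ge-p_h$. One step therefore increases $e^{-\theta_h}$ by at most $e^{-\theta_h}(e^{p_h}-1)\le2q_h\le2$. At the end of the phase, $\theta_h\ge-\Lambda_2$, where $\Lambda_2=\ln(1+2T_1)\ge\Lambda_1$.

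Now play budget $2$ for $HN(\Lambda_2)$ steps. By (1),
$$g_h(2)\ge q_h\Big(\frac{P_{m+1}}4-\frac18\Big)\quad(h\le m),\qquad g_h(2)\ge sP_{h-1}p_hq_h\quad(h>m).$$
The phase starts with $P_{m+1}\ge1/2$. By induction, no logit decreases and this inequality persists. The observation now raises $\theta_{m+2},\dots,\theta_H$ in turn to $\Lambda_2$. All logits end at $\Lambda_1$ or above, so $P_H\ge1-\epsilon$. Both phases have length $\operatorname{poly}(m,1/\epsilon)$.

**Part (b).** For a soft teacher, the gradient in (1) holds with $\Delta_j$ replaced by $\bar\Delta_j=\sum_\alpha\lambda_t(\alpha)\Delta_j(\alpha)$. The positive increments of each budget sum to at most $9/8$, so the positive parts of the $\bar\Delta_j$ sum to at most $2$.

For $t\le t_0$, we have $\bar\Delta_j\le0$ on $I_1$. Hence $g_h\le2\prod_{j\in I_1}p_j$ for all $h\in I_1\cup I_2$. For $t>t_0$, we have $\bar\Delta_j\le0$ on $I_2$. Hence $g_h\le2\prod_{j\in I_2}p_j$ for all $h\in I_2$.

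If all logits of a block are at most $1/m$, its product is at most $e2^{-m}$. By induction on $t\le2^m/(2em\eta)$, the bound
$$\theta_h\le2e\eta t2^{-m}\le1/m$$
holds on $I_1$ up to time $t_0$, and on $I_2$ throughout. Therefore $P_H\le\prod_{j\in I_2}p_j\le e2^{-m}$. ∎
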